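# Differential Privacy as a By-Product of Exploration: The Privacy Profile of EXP3 in Adversarial Bandits

Claude

*Autonomous unpublished manuscript*

*Abstract*—EXP3 is the standard algorithm for adversarial multi-armed bandits. Because it draws arms at random, it gives the rewards some *differential privacy (DP)* without added noise, but how much has remained undetermined. The known bound is linear in the horizon $T$, and a recent study observed that importance weights can amplify the influence of a single reward. In this paper, we determine the privacy loss of unmodified EXP3 up to universal constants, for every number of arms $K$ and every $\delta$ below a constant. The loss is $\Theta(\sqrt{T\ln K/K})$ for $\delta=T^{-2}$, and it stops growing with $T$ for fixed $\delta$. We further show that the high-probability variant EXP3.P, also unmodified, is $(O(\ln(K/\delta)),\delta)$-DP however long the horizon. In contrast, the loss-based form of EXP3 leaks at the largest possible rate. Finally, we optimize a reward offset and a block length to reach any pure DP level with $\sqrt T$ regret, up to logarithms, and no artificial noise.

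## I. INTRODUCTION

In an adversarial bandit problem, a learner repeatedly picks one of $K$ arms and sees only the reward of that arm. EXP3 and its high-probability variant EXP3.P attain regret $O(\sqrt{KT\ln K})$ by combining exponential weights with importance-weighted reward estimates [1], [2]. When each reward is one person's response, later actions can disclose that response. Differential privacy (DP) [3] measures this risk.

The usual remedy is artificial noise. Tossou and Dimitrakakis [4] and Agarwal and Singh [5] added Laplace noise to every reward. Asi *et al.* [6] combined such noise with batching and obtained regret $O(\sqrt{KT/\epsilon})$. Purpose-built private algorithms continue to be developed [7].

A second line of work asks what privacy a standard algorithm already has. This has been studied for Thompson sampling [8], [9] and for randomized value iteration [10]. For EXP3, the bound of [4] is linear in $T$. The same work reduced it by mini-batching, with regret $O(T^{2/3})$ against a stronger, adaptive adversary.

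The difficulty with EXP3 is feedback. A changed reward alters the sampling probabilities, which alter the importance weight of every later reward. Asi *et al.* [6, Sec. 5.1] identified this as an obstacle to privatizing EXP3. Working with losses, they gave examples in which the per-round privacy loss grows with $T$. To our knowledge, no sublinear bound was known for EXP3 or EXP3.P with their usual parameters.

Our starting point is the work of Liang *et al.* [11] on over-the-air federated learning. They showed that noise already present in a system can provide DP where artificial noise had been thought necessary. Building on [12], [13], they carry the discrepancy between two runs through the iteration as a *shift*, and bound the privacy loss by the minimum of a linear term and a plateau. They then meet a privacy target by rescaling alone.

We ask whether the randomness of EXP3 can likewise provide DP. By loose analogy, the random choice of an arm plays the role of the channel, importance weighting that of channel inversion, and the exploration floor that of the power constraint. The Gaussian shift-reduction lemma used in [11] does not apply here, since all actions are public and the state is a deterministic function of actions and rewards. We prove that, along every action sequence, the feedback *dissipates* the shift, provided that the estimates are nonnegative. Our contributions are the following.

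- We determine the privacy profile of unmodified EXP3 on rewards in $[0,1]$, with matching upper and lower bounds in $T$, $K$ and $\delta$ (Theorem 3.1).
- We prove that unmodified EXP3.P has privacy loss $O(\ln(K/\delta))$, independently of $T$. The dependence on $\delta$ is optimal.
- We prove that adding a constant to the rewards makes EXP3 purely DP with loss $\Theta(\ln(KT))$, whereas the loss-based form has privacy loss $\Omega(T\ln T)$ even for $\delta=1/4$.
- We recover the regret rate of [6], up to logarithms, without artificial noise.

Two earlier observations guided the analysis. For small steps, EXP3 resembles the linear reinforcement rule of Cross [14]. Also, the choice of reward baseline is known to change the dynamics of natural policy gradient [15].

Sec. II gives the model and Sec. III the privacy analysis. Sec. IV treats parameter design, Sec. V gives further converse results, and Sec. VI concludes.

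*Notation*—We write $[K]=\{1,\dots,K\}$, $\boldsymbol e_j$ for a standard basis vector, and $\boldsymbol 1$ for the all-ones vector. The letters $c$ and $C$ denote positive universal constants that may change between lines. The relation $\asymp$ means equality up to such constants. A positive number divided by zero is $+\infty$.

## II. SYSTEM MODEL AND PROBLEM FORMULATION

### A. Learning Protocol

There are $K\ge2$ arms and a reward table $R=(r_{t,j})\in[0,1]^{T\times K}$. In round $t$, the learner plays $A_t$ and observes $r_{t,A_t}$. Its regret is $\max_j\sum_t r_{t,j}-\mathbb E\sum_t r_{t,A_t}$.

**Algorithm 1: The EXP3 family**

1. **Input:** learning rate $\eta$, exploration rate $\gamma$, offset $b$, bonus $\beta$. Set $\boldsymbol x_1=\boldsymbol 0$.
2. **For** $t=1,\dots,T$:
   - Set $q_{t,j}=e^{x_{t,j}}/\sum_k e^{x_{t,k}}$ and $p_{t,j}=(1-\gamma)q_{t,j}+\gamma/K$.
   - Draw $A_t\sim\boldsymbol p_t$.
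   - Set $g_{t,j}=(r_{t,j}+b)\mathbb 1\{A_t=j\}+\beta$ and $x_{t+1,j}=x_{t,j}+\eta g_{t,j}/p_{t,j}$ for all $j$.
3. **Output:** $(A_1,\dots,A_T)$.

### B. Standard Instances

*EXP3* [1] is the case

$$b=\beta=0,\qquad \gamma=\sqrt{\frac{K\ln K}{(e-1)T}},\qquad \eta=\frac{\gamma}{K}.\tag{1}$$

*EXP3.P*, in the form of [2, Sec. 3.2], is the case

$$b=0,\qquad \beta=\sqrt{\frac{\ln K}{KT}},\qquad \eta=0.95\beta,\qquad \gamma=1.05K\beta.\tag{2}$$

The *loss-based form* has $b=-1$ and $\beta=0$. It applies the importance weights to the losses $1-r_{t,j}$, and is often run with $\gamma=0$.

### C. Privacy Model

Each row of the table belongs to one user. The attacker sees all actions and may know all other rows.

*Definition 2.1 (Adjacent Tables):* For $\Delta\in(0,1]$, tables $R$ and $R'$ are *$\Delta$-adjacent* if they agree outside one row $\tau$ and differ by at most $\Delta$ in each entry of that row. We take $\Delta=1$ unless stated otherwise.

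*Definition 2.2 (Privacy Profile):* Let $\mathbb P$ and $\mathbb P'$ be the laws of the output under $R$ and $R'$. The algorithm is $(\epsilon,\delta)$-DP if
$$\mathbb P(E)\le e^\epsilon\,\mathbb P'(E)+\delta$$
for all adjacent tables and all events $E$. The least such $\epsilon\ge0$ is denoted by $\epsilon^*(\delta)$.

The problem is to determine $\epsilon^*(\delta)$.

## III. PRIVACY ANALYSIS

### A. Preliminaries

Fix adjacent tables and an action sequence $a_1,\dots,a_T$. Feeding this sequence to the algorithm produces distributions $\boldsymbol p_t$ under $R$ and $\boldsymbol p'_t$ under $R'$, which coincide for $t\le\tau$. The privacy loss of the sequence is

$$L=\sum_{t>\tau}\ell_{t,a_t},\qquad \ell_{t,j}=\ln\frac{p_{t,j}}{p'_{t,j}}.$$

If $\mathbb P(L>\epsilon)\le\delta$ for every ordered adjacent pair, then the algorithm is $(\epsilon,\delta)$-DP.

### B. Convergent Privacy Guarantee

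*Assumption 1 (Nonnegative and Bounded Updates):* We have $b,\beta\ge0$, $0<\gamma\le1/8$, and $\eta(1+b+\beta)\le\gamma/K$.

The last inequality is the usual condition in the regret analysis. Both (1) and (2) satisfy Assumption 1 once $T\ge71K\ln K$.

For $\mu\in[\gamma,1/2]$, call an action sequence *$\mu$-typical* if $p_{\tau,a_\tau}\ge\mu/K$. Every sequence is $\gamma$-typical. Define

$$\omega=\frac{\eta K\Delta}{\mu}\le1,\qquad H=2+\ln\frac K\mu.\tag{3}$$

*Lemma 3.1 (Shift Dissipation):* Under Assumption 1, every $\mu$-typical action sequence satisfies

$$\max_j|\ell_{t,j}|\le\omega,\qquad \|\boldsymbol p_t-\boldsymbol p'_t\|_1\le18\eta\Delta\qquad\text{for all }t,\tag{4}$$

$$\sum_{t>\tau}\sum_j g_{t,j}\,\ell_{t,j}^2\le36\Delta\omega,\tag{5}$$

$$\sum_{t>\tau}\sum_j g_{t,j}\,|\ell_{t,j}|\le29\Delta H.\tag{6}$$

*Proof:* See Appendix B. ∎

By (4), the effect of one reward stays bounded despite the feedback. By (5) and (6), each later update spends part of a budget that does not depend on $T$.

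*Proposition 3.1 (DP Guarantee for the EXP3 Family):* Under Assumption 1, the following hold for $\Delta$-adjacent tables.

(i) The algorithm is $(\epsilon,0)$-DP with

$$\epsilon=\Delta\min\left\{\frac{\eta KT}{\gamma},\ \frac{29\,(2+\ln(K/\gamma))}{b}\right\}.\tag{7}$$

(ii) For $\delta\in(0,1)$, let $\mu=\max\{\gamma,\delta/2\}$ in (3) and $\Gamma=\ln(4/\delta)$. The algorithm is $(\epsilon,\delta)$-DP with

$$\epsilon=C\left(V+\sqrt{V\Gamma}+\omega\Gamma\right),\qquad V=\Delta\min\left\{\eta T\omega,\ \frac{\omega}{b},\ \frac{\eta\Delta H}{\beta}\right\}.\tag{8}$$

*Proof:* Part (i) follows from (4) and (6) with $\mu=\gamma$, because $g_{t,a_t}\ge b$. Part (ii) has three steps.

1) **Typicality:** We discard the event that an unlikely arm is played in round $\tau$.
2) **Budget:** Lemma 3.1 bounds the sum of the per-round divergences.
3) **Concentration:** A supermartingale converts this sum into a tail bound on $L$.

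Appendix C carries out these steps. ∎

As in [11], each bound is the minimum of a term linear in $T$ and a plateau. Either an offset or a bonus creates the plateau. EXP3.P already contains a bonus, introduced there to control the fluctuations of the regret.

*Corollary 3.1 (EXP3.P):* For $T\ge71K\ln K$ and $\delta\in(0,1)$, EXP3.P with parameters (2) satisfies
$$\epsilon^*(\delta)\le C\ln(K/\delta).$$

*Proof:* In (8), $\omega\le1$ and $V\le0.95H\le2+\ln(2K/\delta)$. ∎

### C. The Privacy Profile of EXP3

Our main result is the following.

*Theorem 3.1:* There are universal constants $\gamma_0,\delta_0>0$ with the following property. For EXP3 with parameters (1), all $K\ge2$, all $T$ such that $\gamma\le\gamma_0$, and all $\delta\in(0,\delta_0]$,

$$\epsilon^*(\delta)\asymp\min\left\{T,\ \frac{\ln K}{\max\{\delta,\gamma\}}+\frac{\ln(1/\delta)}{\ln\!\big(e+\ln(1/\delta)/(\eta T)\big)}\right\}.\tag{9}$$

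Moreover, $\epsilon^*(0)\asymp T$.

*Proof:* See Appendix D. ∎

The condition $\gamma\le\gamma_0$ says that $T\ge CK\ln K$. Up to the constant, this is the range in which the regret bound is nontrivial. Three regimes stand out.

| Range of $\delta$ | Order of $\epsilon^*(\delta)$ |
|---|---|
| $\gamma\le\delta\le\delta_0$ | $(\ln K)/\delta$ |
| $e^{-\eta T}\le\delta\le\min\{\gamma,\delta_0\}$ | $\sqrt{T\ln K/K}$ |
| $\delta=0$ | $T$ |

Thus the linear bound of [4] is tight for pure DP, but it is attained only on action sequences of exponentially small probability.

## IV. OPTIMAL OFFSET AND BLOCK LENGTH FOR NOISE-FREE DP

This section meets a prescribed pure DP level $\epsilon$ with the arm draws as the only source of randomness.

### A. Regret Analysis

As in [4], [6], we hold each arm for a block of $B$ rounds and feed the average reward of the block to the algorithm. The last block is padded with zero rewards. With $n=\lceil T/B\rceil$ blocks, we use

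$$\beta=0,\qquad \gamma=\sqrt{\frac{K\ln K}{(e-1)n}},\qquad \eta=\frac{\gamma}{K(1+b)}.\tag{10}$$

*Lemma 4.1 (Theorem 3.1 in [1]):* On $n$ rounds with rewards in $[0,1]$, EXP3 with $\gamma\in(0,1]$ and $\eta=\gamma/K$ has regret at most $(e-1)\gamma n+K\ln K/\gamma$.

Algorithm 1 with (10) is EXP3 run on the rewards $(r+b)/(1+b)$. Its regret is therefore at most

$$2.63\,(1+b)\,B\sqrt{Kn\ln K}.\tag{11}$$

### B. Problem Formulation

Averaging turns adjacent tables into $(1/B)$-adjacent tables. If $\gamma\le1/8$, then $K/\gamma\le KT$, and (7) gives $(\epsilon,0)$-DP whenever

$$bB\ge M,\qquad M=\frac{29\,(2+\ln(KT))}{\epsilon}.$$

Ignoring rounding, minimizing (11) under this condition is the problem

$$(\mathrm{P0}):\quad\min_{b\ge0,\ B\ge1}\ (1+b)\sqrt B\qquad\text{s.t.}\quad bB\ge M.$$

### C. Optimal Solution

*Proposition 4.1:* The solution of (P0) is

$$(b^*,B^*)=\begin{cases}(M,1),&M\le1,\\(1,M),&\text{otherwise.}\end{cases}$$

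Use offset $b^*$ and block length $\lceil B^*\rceil$, and play uniformly at random if (10) gives $\gamma>1/8$. The resulting algorithm is $(\epsilon,0)$-DP and has regret

$$O\left(\sqrt{KT\ln K\cdot\max\{1,\ln(KT)/\epsilon\}}\right).$$

*Proof:* At the optimum, $b=M/B$. The objective is then $\sqrt B+M/\sqrt B$, which is minimized over $B\ge1$ at $\max\{1,M\}$. Rounding $B$ up preserves the constraint.

If $\gamma\le1/8$, then $Bn\le2T$ and (11) gives the regret bound. Otherwise $T\le Bn\le38BK\ln K$. Uniform play is then perfectly private, with regret at most $T\le\sqrt{38BKT\ln K}$. ∎

*Remark 4.1 (When privacy is nearly free):* If $M\le1$, no blocks are needed, and the regret bound of EXP3 grows only by the factor $1+M$. For $\epsilon\le1$, the rate agrees with that of [6] up to logarithms, so Laplace noise is not needed for that rate. We do not claim that it is the best rate among all private algorithms.

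## V. CONVERSE RESULTS

The plateau in (7) has the right order.

*Proposition 5.1 (Offset):* Under Assumption 1, let $\beta=0$, $0<b\le1$, and $\eta bT\ge2+2\ln(K/\gamma)$. Then
$$\epsilon^*(0)\asymp\frac{\ln(K/\gamma)}{b}.$$

With $b=B=1$ in (10) and $T\ge CK\ln K$, this gives $\epsilon^*(0)\asymp\ln(KT)$. Adding one to every reward thus lowers the pure privacy loss from linear to logarithmic, while doubling the regret bound.

The dependence on $\delta$ in Corollary 3.1 is also necessary.

*Proposition 5.2 (Bonus):* For EXP3.P with $K=2$ and every sufficiently small fixed $\delta>0$,
$$\liminf_{T\to\infty}\epsilon^*(\delta)\ge c\ln(1/\delta).$$

Finally, nonnegativity cannot be removed from Assumption 1.

*Proposition 5.3 (Loss-Based Form):* Let $K=2$, $b=-1$, $\beta=0$, and $0\le\gamma\le\tilde\gamma$, where $0<\tilde\gamma\le c$. If $\eta^2T\le1$ and $\eta T\ge C\ln(1/(\eta\tilde\gamma))$, then
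$$\epsilon^*(\delta)\ge cT\ln(1/\tilde\gamma)\qquad\text{for all }\delta\le1/4.$$

For $\gamma=\tilde\gamma$, this matches the bound $T\ln(2/\gamma)$ that the exploration floor gives to any algorithm. For $\eta=\sqrt{\ln2/T}$ and $\gamma=O(T^{-1/2})$, it gives $\Omega(T\ln T)$. It strengthens the per-round instability observed in [6] to a tight bound for the whole output.

*Proof of Propositions 5.1–5.3:* See Appendix E. ∎

## VI. CONCLUSIONS AND DISCUSSIONS

We determined the privacy profile of EXP3 and showed that the privacy loss of EXP3.P does not grow with the horizon. The sign of the estimates is decisive. When a perturbation favors an arm, it also lowers that arm's later importance weights. With nonnegative estimates this corrects the perturbation, and with negative estimates it amplifies it.

We did not optimize the constants, and they are large. The converses for EXP3.P and the loss-based form use two arms, and we have not determined whether the $\ln K$ in Corollary 3.1 is needed. The analysis also does not cover EXP4, where one reward updates many experts.

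## APPENDIX A
## AUXILIARY LEMMAS

*Lemma A.1:* If an event $E$ satisfies $\mathbb P(E)>0$, $\mathbb P(E)\ge2\delta$, and $\mathbb P'(E)\le e^{-W}\mathbb P(E)$, then $\epsilon^*(\delta)\ge W-\ln2$.

*Proof:* $(\epsilon,\delta)$-DP gives $\mathbb P(E)\le e^{\epsilon-W}\mathbb P(E)+\mathbb P(E)/2$. ∎

*Lemma A.2:* Let $\delta>0$, and let $G$ be a set of histories $(a_1,\dots,a_\tau)$ with $\mathbb P(G)\ge4\delta$. Suppose that, given any history in $G$, the indicators $\mathbb 1\{A_t=a_\tau\}$, $t>\tau$, are independent under both laws. Suppose also that their means $\alpha_t$ under $\mathbb P$ and $\alpha'_t\le\alpha_t$ under $\mathbb P'$ satisfy
$$\sum_{t>\tau}\frac{(\alpha_t-\alpha'_t)^2}{8\alpha_t}\ge W\ge2.$$
Then $\epsilon^*(\delta)\ge W-\ln2$.

*Proof:* The Hellinger affinity of the $t$-th pair of Bernoulli laws is at most
$$1-\tfrac12\big(\sqrt{\alpha_t}-\sqrt{\alpha'_t}\big)^2\le\exp\left(-\frac{(\alpha_t-\alpha'_t)^2}{8\alpha_t}\right).$$
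Given the history, the likelihood ratio $Q$ of the indicators therefore satisfies $\mathbb E_{\mathbb P}Q^{-1/2}\le e^{-W}$. By Markov's inequality, $Q\ge e^W$ with conditional probability at least $1-e^{-W/2}\ge1/2$. The history has the same law under both tables, so Lemma A.1 applies to $G\cap\{Q\ge e^W\}$. ∎

The next lemma is a moment bound of the kind used in Rényi DP accounting [16].

*Lemma A.3:* Let $\boldsymbol p,\boldsymbol p'$ be distributions with $\ell_j=\ln(p_j/p'_j)\in[-\omega,\omega]$, and let $J=\sum_j(p_j-p'_j)\ell_j$. For $\lambda>0$,
$$\sum_jp_je^{\lambda\ell_j}\le\exp\left((1+\lambda)\frac{e^{\lambda\omega}-1}{\omega}J\right).$$

*Proof:* The left side equals $1+\sum_jp'_jF(\ell_j)$, where
$$F(\ell)=e^{(1+\lambda)\ell}-1-(1+\lambda)(e^\ell-1)=(1+\lambda)\int_0^\ell e^x(e^{\lambda x}-1)\,dx.$$
Hence $F(\ell)\le(1+\lambda)|e^\ell-1|\,|e^{\lambda\ell}-1|$. Now use $p'_j|e^{\ell_j}-1|=|p_j-p'_j|$ and $|e^{\lambda\ell}-1|\le|\ell|(e^{\lambda\omega}-1)/\omega$. ∎

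## APPENDIX B
## PROOF OF LEMMA 3.1

*Proof:* Fix the action sequence and run the algorithm on the table $R'+\theta(R-R')$, where $\theta\in[0,1]$. A dot denotes $d/d\theta$. We omit the round index and mark the next round by a superscript $+$. Put

$$\nu=\frac\gamma K,\qquad \zeta=\frac{\eta\Delta}{1-\gamma},\qquad u_j=\frac{\eta g_j}{p_j},\qquad w_j=\frac{\nu}{p_j},\qquad \kappa_j=u_j(1-w_j).$$

Assumption 1 gives $0\le u_j\le w_j\le1$, so $0\le\kappa_j\le1/4$. We also have $(1-\gamma)q_j=(1-w_j)p_j$. The update is $q_j^+=q_je^{u_j}/Z$, where

$$1\le Z=\sum_jq_je^{u_j}\le1+(e-1)\sum_jq_jw_j\le1+\frac{(e-1)\gamma}{1-\gamma}\le\frac54.$$

We track the shift in three forms:

$$v_j=\frac{\dot q_j}{q_j}=\dot x_j-\langle\boldsymbol q,\dot{\boldsymbol x}\rangle,\qquad y_j=\dot q_j,\qquad s_j=\frac{\dot p_j}{p_j}=(1-w_j)v_j.$$

Note that $\ell_{t,j}=\int_0^1s_{t,j}\,d\theta$ and $\boldsymbol p_t-\boldsymbol p'_t=\int_0^1\dot{\boldsymbol p}_t\,d\theta$. For $t>\tau$, the gains $g_{t,j}$ do not depend on $\theta$. By Jensen's inequality, it suffices to prove (4)–(6) for each $\theta$, with $s$ in place of $\ell$ and $\dot{\boldsymbol p}$ in place of $\boldsymbol p-\boldsymbol p'$.

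**Step 1: The initial shift.** Consider round $\tau$, and let $i=a_\tau$. Then $\dot{\boldsymbol x}^+=\omega_0\boldsymbol e_i$ with $|\omega_0|\le\eta\Delta/p_i\le\omega$. Consequently,

$$\boldsymbol v^+=\omega_0(\boldsymbol e_i-q_i^+\boldsymbol 1),\qquad \boldsymbol y^+=\omega_0q_i^+(\boldsymbol e_i-\boldsymbol q^+).\tag{12}$$

Since $(1-\gamma)q_i^+\le p_i(1-w_i)e^{w_i}\le p_i$, we have $|\omega_0|q_i^+\le\zeta$. Thus $\|\boldsymbol v^+\|_1\le\omega+K\zeta$. Using $K\zeta\le\omega$ and $\nu\omega\le(1-\gamma)\zeta$, we obtain

$$\|\boldsymbol v_{\tau+1}\|_1\le2\omega,\qquad \nu\|\boldsymbol v_{\tau+1}\|_1\le\zeta,\qquad \|\boldsymbol y_{\tau+1}\|_1\le2\zeta.\tag{13}$$

**Step 2: A later round.** For $t>\tau$, we have $\dot u_j=-u_js_j=-\kappa_jv_j$, so
$$\dot x_j^+=(1-\kappa_j)\dot x_j+\kappa_j\langle\boldsymbol q,\dot{\boldsymbol x}\rangle.$$
This is a convex combination. All coordinates of $\dot{\boldsymbol x}$ therefore stay between $0$ and $\omega_0$. It follows that $|s_j|\le|v_j|\le\omega$, which is the first part of (4).

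Define $D_j=e^{u_j}(1-\kappa_j)-1$, $m_j=y_jD_j/Z$, and $m=\sum_jm_j$. Because $\sum_jy_j=0$, we have $\dot Z/Z=m$. Differentiating the update gives

$$v_j^+=(1-\kappa_j)v_j-m,\qquad y_j^+=\frac{y_j}{Z}+m_j-mq_j^+.\tag{14}$$

The key cancellation is the identity
$$D_j=u_jw_je^{u_j}-\int_0^{u_j}xe^x\,dx.$$
Since $u_j\le w_j\le1$, it implies $0\le D_j\le e\,u_jw_j$. Together with $q_jw_j=\nu(1-w_j)/(1-\gamma)$, this yields

$$|m_j|\le\frac{e\,\nu}{1-\gamma}\,\kappa_j|v_j|\le4\nu\kappa_j|v_j|.\tag{15}$$

**Step 3: Dissipation.** Let $S=\sum_j\kappa_j|v_j|$. By (14), (15), and $4K\nu=4\gamma\le1/2$,
$$\|\boldsymbol v^+\|_1\le\|\boldsymbol v\|_1-S+K|m|\le\|\boldsymbol v\|_1-S/2.$$
Summing over rounds and using (13) and (15), we get

$$\sum_{t>\tau}S_t\le2\|\boldsymbol v_{\tau+1}\|_1\le4\omega,\qquad \sum_{t>\tau}\sum_j|m_{t,j}|\le8\zeta.\tag{16}$$

By (14), $\|\boldsymbol y^+\|_1\le\|\boldsymbol y\|_1+2\sum_j|m_j|$. Hence $\|\boldsymbol y_t\|_1\le18\zeta$ in every round, that is, $\|\dot{\boldsymbol p}_t\|_1\le18\eta\Delta$. This completes (4).

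The entries of $\dot{\boldsymbol p}$ sum to zero, so $|\dot p_j|\le9\eta\Delta$. Moreover,

$$\eta g_j|s_j|=p_j\kappa_j|v_j|.\tag{17}$$

Multiplying by $|s_j|$ gives $\eta g_js_j^2=|\dot p_j|\kappa_j|v_j|\le9\eta\Delta\,\kappa_j|v_j|$. Now (16) proves (5).

**Step 4: A logarithmic potential.** Define
$$\bar p_j=(1-\gamma)q_j+\frac\mu K,\qquad \bar\kappa_j=\frac{\kappa_jp_j}{\bar p_j},\qquad h_j=2-\ln\bar p_j,\qquad \Lambda=\sum_j|y_j|h_j.$$
Then $\bar\kappa_j\le\kappa_j\le1/4$ and $1\le h_j\le H$.

From $e^{u_j}\ge1+u_j$ and $Z\ge1$, we get $\bar p_j^+\ge\bar p_j(1+\bar\kappa_j)/Z$. Therefore
$$h_j^+\le h_j+\ln Z-\ln(1+\bar\kappa_j)\le Zh_j-\tfrac78\bar\kappa_j.$$
Combining this with (14) and $Z\le5/4$ gives
$$\Lambda^+\le\Lambda-\frac23\sum_j\bar\kappa_j|y_j|+2H\sum_j|m_j|.$$
Since $\Lambda_{\tau+1}\le2\zeta H$, summing and using (16) yields
$$\sum_{t>\tau}\sum_j\bar\kappa_{t,j}|y_{t,j}|\le27\zeta H.$$

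Finally, (17) gives
$$\eta g_j|s_j|=\bar p_j\bar\kappa_j|v_j|\le\frac\mu K\kappa_j|v_j|+(1-\gamma)\bar\kappa_j|y_j|.$$
The sum of the right side over $t>\tau$ and $j$ is at most $4\eta\Delta+27\eta\Delta H\le29\eta\Delta H$. This proves (6). ∎

## APPENDIX C
## PROOF OF PROPOSITION 3.1(ii)

*Proof:* **Typicality.** If $\mu=\gamma$, every sequence is typical. Otherwise, the arms with $p_{\tau,j}<\mu/K$ have total probability at most $\mu=\delta/2$. Typicality depends only on the first $\tau$ actions, so we may condition on a typical history of that length.

**Budget.** Let $J_t=\sum_j(p_{t,j}-p'_{t,j})\ell_{t,j}$, which is determined by the actions before round $t$. By (4), both $J_t\le18\eta\Delta\omega$ and $J_t\le9\eta\Delta\sum_j|\ell_{t,j}|$. Since $g_{t,j}\ge\beta$, inequality (6) gives

$$\sum_{t>\tau}J_t\le\min\left\{18\eta T\Delta\omega,\ \frac{261\,\eta\Delta^2H}{\beta}\right\}.\tag{18}$$

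For the term involving $b$, let $X_t=\ell_{t,A_t}^2/\omega^2\in[0,1]$, and let $\bar X_t$ be its conditional mean under $\mathbb P$ given the past. We have $J_t\le2\omega^2\bar X_t$, because $|1-e^{-\ell}|\le2|\ell|$ for $|\ell|\le1$.

The inequality $e^{-x}\le1-x/2$ on $[0,1]$ shows that $\exp\sum_t(\bar X_t/2-X_t)$ is a supermartingale. Hence $\sum_t\bar X_t\le2\sum_tX_t+2\Gamma$, except with probability $\delta/4$. By (5), we then have
$$\sum_tJ_t\le\frac{144\Delta\omega}{b}+4\omega^2\Gamma.$$
Together with (18), this shows that $\sum_tJ_t\le V'$, where $V'=261V+4\omega^2\Gamma$.

**Concentration.** For fixed $\lambda>0$, Lemma A.3 applied round by round gives

$$\mathbb E\exp\left(\lambda L-(1+\lambda)\frac{e^{\lambda\omega}-1}{\omega}\sum_{t>\tau}J_t\right)\le1.\tag{19}$$

Take $\lambda=\min\{1/\omega,\sqrt{\Gamma/V'}\}$, so that $e^{\lambda\omega}-1\le2\lambda\omega$. By Markov's inequality, outside a further event of probability $\delta/4$,
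$$L\le2(1+\lambda)V'+\frac\Gamma\lambda\le2V'+3\sqrt{V'\Gamma}+\omega\Gamma.$$
The three exceptional events have total probability at most $\delta$. Since $\omega\le1$, (8) follows. ∎

## APPENDIX D
## PROOF OF THEOREM 3.1

*Proof:* Write $N=\eta T=\ln K/((e-1)\gamma)$ and $\Gamma_0=\ln(1/\delta)$.

**Upper bound.** By (7), $\epsilon^*(\delta)\le T$.

If $\delta\ge\gamma$, then $\omega\le2\gamma/\delta$ in (8), so $V\le C\ln K/\delta$. Also $\Gamma\le C\ln K/\delta$. Hence $\epsilon^*(\delta)\le C\ln K/\delta$.

If $0<\delta<\gamma$, take $\mu=\gamma$. Every sequence is then typical, $\omega=1$, and $\sum_tJ_t\le18N$. By (19),
$$\epsilon^*(\delta)\le18N\left(1+\frac1\lambda\right)e^\lambda+\frac{\Gamma_0}{\lambda}.$$
Choose $\lambda=\frac12\ln(e+\Gamma_0/N)$. The inequality $\sqrt{e+x}\le C(1+x/\ln(e+x))$ for $x\ge0$ gives the upper bound in (9).

**Tables for the lower bound.** Fix $\rho\in[\gamma,1/20]$ and let $\tau=1+\lceil\ln(K/\rho)/\eta\rceil$. For small $\gamma_0$, we have $\eta\tau\le\ln(K/\gamma)+1\le N/2$. Hence $n=T-\tau$ is at least $T/2$.

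- Before round $\tau$, both tables give reward $1$ to arm $K$ and $0$ to the other arms.
- Row $\tau$ is all ones in $R$ and all zeros in $R'$.
- All later rows are zero, so the state is frozen after round $\tau$.

For $t\le\tau$, the only nonzero score is $z_t=x_{t,K}$. Its increments $\xi_t$, $t<\tau$, lie in $[0,1]$ and have conditional mean $\eta$. Since $1/p_{t,K}\le2(1+Ke^{-z_t})$,
$$\sum_{t<\tau}\xi_t^2\le2\eta\sum_{t<\tau}(1+Ke^{-z_t})\xi_t\le2\eta(z_\tau+eK).$$
The last step uses $e^{-z_t}\xi_t\le e\int_{z_t}^{z_{t+1}}e^{-x}dx$. Thus
$$\operatorname{Var}z_\tau\le2\eta\big(\ln(1/\eta)+1\big)+2e\gamma,$$
which tends to zero with $\gamma$, uniformly in $K$. By Chebyshev's inequality, $|z_\tau-\ln(K/\rho)|\le1$ with probability at least $1/2$.

On this event, each arm $j<K$ has weight
$$q=\frac1{K-1+e^{z_\tau}}\in\left[\frac{\rho}{3K},\frac{3\rho}{K}\right].$$
Let $G$ be the intersection of this event with $\{A_\tau\ne K\}$. Then $\mathbb P(G)\ge\rho/14$.

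Given a history in $G$, the later actions are i.i.d. Under $R'$, arm $a_\tau$ has probability $\alpha'=(1-\gamma)q+\eta\le4\rho/K$. Under $R$, its score has been raised by $u=\eta/\alpha'\le1$. Its probability $\alpha$ therefore satisfies

$$\alpha-\alpha'=\frac{(1-\gamma)q(1-q)(e^u-1)}{1+q(e^u-1)}\ge\frac{qu}2\ge\frac{\eta}{24},\qquad \eta\le\alpha\le e\alpha'\le\frac{11\rho}{K}.\tag{20}$$

**The first term of (9).** Take $\rho=\max\{\gamma,56\delta\}$, so that $\mathbb P(G)\ge4\delta$. By (20),
$$\frac{n(\alpha-\alpha')^2}{8\alpha}\ge\frac{c\,\eta^2KT}{\rho}\ge\frac{c\ln K}{\max\{\delta,\gamma\}}.$$
For small $\gamma_0$ and $\delta_0$, the right side exceeds $2$. Lemma A.2 gives $\epsilon^*(\delta)\ge c\ln K/\max\{\delta,\gamma\}$.

**The second term of (9).** Let $C_1$ be a large constant. Suppose first that $\Gamma_0\le C_1N$. Since also $\Gamma_0\le1/\delta$, the second term is at most a constant times the first, and we are done.

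Now let $\Gamma_0>C_1N$. Take $\rho=\gamma$ and
$$k=\min\left\{n,\left\lfloor\frac{\Gamma_0}{2\ln(e+\Gamma_0/N)}\right\rfloor\right\},$$
with $k=n$ if $\delta=0$. Let $E$ be the event that $G$ occurs and arm $A_\tau$ is played exactly $k$ more times.

By (20), we have $\alpha/\alpha'\ge97/96$, $n\alpha\ge N/2$, and $(1-\alpha)^n\ge e^{-22N}$. The binomial formula and $\binom nk\ge(n/k)^k$ give
$$\frac{\mathbb P(E)}{\mathbb P'(E)}\ge\left(\frac{97}{96}\right)^ke^{-22N},\qquad \mathbb P(E)\ge\frac{\gamma}{14}\left(\frac{N}{2k}\right)^ke^{-22N}.$$

The choice of $k$ ensures $k\ln(2k/N)\le\Gamma_0/2$. For large $C_1$, also $22N+\ln(28/\gamma)\le\Gamma_0/2$. Hence $\mathbb P(E)\ge2\delta$.

Since $n\ge N/\gamma$, the ratio $k/N$ exceeds any prescribed constant when $C_1$ is large and $\gamma_0$ is small. Lemma A.1 then yields
$$\epsilon^*(\delta)\ge k\ln\frac{97}{96}-22N-\ln2\ge ck.$$
Combining the two lower bounds proves (9), and $k=n$ gives the claim for $\delta=0$. ∎

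## APPENDIX E
## PROOFS OF PROPOSITIONS 5.1–5.3

*Proof of Proposition 5.1:* The upper bound is (7). For the lower bound, one action sequence with large privacy loss suffices. Let $\nu=\gamma/K\le1/16$.

Play arm 2 with reward $1$ until the first round $\tau$ in which $q_{\tau,1}\le\nu$. Each play raises the score of arm 2 by an amount in $[\eta,1]$. Hence $q_{\tau,1}\ge\nu/e$ and $\eta\tau\le1+\ln(1/\nu)$. From round $\tau$ on, play arm 1. Its reward is $0$, except that $R$ gives reward $1$ in round $\tau$.

Write $z=\ln(q_1/(1-q_1))$, so that arm 1 has probability $p(z)=(1-\gamma)/(1+e^{-z})+\nu$. A play with reward $0$ applies the map
$$f(z)=z+\frac{\eta b}{p(z)}.$$
This map is nondecreasing, because $dp/dz\le p$ and $\eta b\le\nu\le p$.

Let $z_0$ be the state in round $\tau$, let $z'_i=f^i(z_0)$, and let $k=\lfloor1/b\rfloor$. Under $R'$, the state in round $\tau+i$ is $z'_i$. Under $R$, the state in round $\tau+1$ is $z_0+\eta(1+b)/p(z_0)$. This is at least $z'_{1+k}$, since $p$ is increasing and $(1+k)b\le1+b$. By monotonicity of $f$, the state under $R$ in round $\tau+i$ is at least $z'_{i+k}$.

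With $n=T-\tau$, the privacy loss telescopes:
$$L\ge\sum_{i=1}^n\ln\frac{p(z'_{i+k})}{p(z'_i)}=\sum_{i=1}^k\ln\frac{p(z'_{n+i})}{p(z'_i)}.$$
For $i\le k$, we have $z'_i\le z_0+1$, so $p(z'_i)\le4\nu$. The horizon condition gives $z'_n\ge\ln(\nu/e)+n\eta b\ge0$, so $p(z'_{n+i})\ge7/16$. Therefore
$$L\ge k\ln\frac{7}{64\nu}\ge\frac{c\ln(1/\nu)}{b}.\qquad∎$$

*Proof of Proposition 5.2:* Let $\rho=8\delta$ and $\tau=1+\lceil\eta^{-1}\ln((1-\rho)/\rho)\rceil$, so that $\tau=O(\sqrt T)$. Before round $\tau$, the rewards are $(1,0)$. Row $\tau$ is all ones in $R$ and all zeros in $R'$. All later rows are zero.

Let $z$ be the score of arm 1 minus that of arm 2. Before round $\tau$, and while $|z|\le1+\ln(1/\rho)$, its increments have size $O(\eta)$ and conditional mean $\eta+O(\eta^2)$. The constants here may depend on $\rho$. Kolmogorov's inequality for the stopped process, over $O(1/\eta)$ rounds, shows that $q_{\tau,2}\to\rho$ in probability. For large $T$, the event
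$$G=\{\rho/2\le q_{\tau,2}\le2\rho,\ A_\tau=2\}$$
thus has probability at least $4\delta$.

Fix a history in $G$. The later updates do not depend on the actions, so the later actions are independent. We use the notation of Appendix B. By (12), $y_{\tau+1,2}\ge\eta/2$ for all $\theta$ when $\rho$ is small and $T$ is large.

Each $m_j$ has the sign of $y_j$, and $y_1=-y_2$. Hence (14) gives
$$y_2^+=\frac{y_2}{Z}+m_2q_1^+-m_1q_2^+\ge\frac{y_2}{Z}.$$
After round $\tau$, we have $Z\le1+5\eta\beta$ and $q_2^+\le q_2+3\eta\beta$. Moreover, $\eta\beta T$ is a universal constant. The probabilities of arm 2 under the two tables therefore satisfy
$$\alpha_{\tau+i}-\alpha'_{\tau+i}\ge c\eta,\qquad \alpha_{\tau+i}\le3(\rho+\eta\beta i).$$
For small $\rho$ and large $T$, it follows that
$$\sum_{t>\tau}\frac{(\alpha_t-\alpha'_t)^2}{8\alpha_t}\ge c\eta^2\sum_{1\le i\le T/2}\frac1{\rho+\eta\beta i}\ge c\ln\frac1\rho.$$
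Lemma A.2 completes the proof. ∎

*Proof of Proposition 5.3:* Let every entry of $R$ be $0.9$. Let $R'$ agree with $R$, except that its first row is all ones. Put $h=\eta/10$.

Let $z$ be the score of arm 1 minus that of arm 2, and let $p(z)$ be the probability of arm 1. With reward $0.9$, a play of arm 1 subtracts $h/p(z)$ from $z$, and a play of arm 2 adds $h/(1-p(z))$.

Under $\mathbb P$, the process $z_t$ is a martingale. While $|z_t|\le1$, each arm has probability at least $1/4$, and the conditional variance is at most $6h^2$. By Kolmogorov's inequality for the stopped process, $|z_t|\le1$ throughout, except with probability $6h^2T\le0.06$.

Consider an action sequence on which this holds. By symmetry, suppose $a_1=1$. Let $z'_t$ be the state under $R'$ along the same sequence, and put $d_t=z'_t-z_t$. Then $d_2=2h$. Depending on the arm played, each later increment of $d$ is
$$h\left(\frac1{p(z)}-\frac1{p(z+d)}\right)\qquad\text{or}\qquad h\left(\frac1{1-p(z+d)}-\frac1{1-p(z)}\right).$$
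Both are at least $h\,(p(z+d)-p(z))\ge c\eta\min\{d,1\}$.

By the horizon condition, $d_t\ge1+\ln(1/\tilde\gamma)$ for all $t\ge T/2$. In those rounds, $p'_{t,2}\le2\tilde\gamma$.

The hypotheses force $T$ to exceed any prescribed constant when $C$ is large. Comparison with a binomial law of success probability $1/4$ now gives an event of $\mathbb P$-probability at least $1/2$ on which two things hold: $|z_t|\le1$ throughout, and the arm other than $a_1$ is played at least $T/16$ times in the second half. On this event,
$$L\ge-T\ln4+\frac{T}{16}\ln\frac1{2\tilde\gamma}\ge cT\ln\frac1{\tilde\gamma},$$
provided that $\tilde\gamma$ is below a small constant. Lemma A.1 completes the proof. ∎
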